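# Short Proofs of the Sentinel Theorems for Polygons without Acute Angles and for Identical Rectangles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birgin, Martínez, Mascarenhas and Ronconi proved that every finite family of planar polygons whose internal angles are all at least $\pi/2$ has finite sets of sentinels. These are marked points such that, whenever the interiors of two displaced polygons meet, a marked point of one is interior to the other. A short proof is given here. The polygons are covered by congruent squares, and nine points are marked on each square. A short, independent proof is also given for the same authors' theorem on minimal sentinel sets for identical rectangles, for all aspect ratios.

**Keywords:** Sentinels, packing problems, polygon intersection, covering by squares.

## 1 Introduction

A model for packing freely rotating pieces must express the condition that no two pieces overlap. The Method of Sentinels [1] reduces this condition to finitely many tests of whether a point lies inside a piece. Its main theoretical result [1, Theorem 1] is that suitable test points exist for polygons, convex or not, with no acute internal angle. A second result [1, Theorem 3] supplies explicit test points for identical rectangles, and their number is the least possible.

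In [1] the existence theorem is obtained in three stages. An induction with seven cases decomposes each polygon into convex parts without acute angles. Helly's theorem then locates an interior point in each part. Finally, a criterion with five hypotheses, involving visibility and the lengths of chords, is proved and applied. The rectangle theorem is proved separately, through nineteen auxiliary lemmas. Sentinels for polygons are also the subject of the later article [5]. Only the abstract of that article was available to us, so our comparisons refer to the 2005 version of [1].

Two other lines of work are close to ours. Finite sets of points that a square cannot avoid are a standard tool in square packing [2, 6]. Coverings of polygons without acute angles by overlapping rectangles or squares have been studied algorithmically [3, 4], and we claim no novelty for the existence of such coverings.

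Our proof of the existence theorem uses a covering in which all the pieces are squares of the same size. It remains only to treat two congruent squares, which is done by shrinking them until they touch. This removes the induction, Helly's theorem and the criterion. For rectangles, we take as coordinates the signed distances to the two axes, and the verification reduces to three short cases.

Several ideas come from [1]: pooling the sentinels of the pieces, describing overlap by a Minkowski sum, and testing individual sentinels after a reduction by symmetry. The sets for the rectangle and the argument for their minimality are also due to its authors. None of its results is assumed below.

Section 2 fixes the definitions. Section 3 states the results and derives the existence theorem from two lemmas. Section 4 contains final remarks. The remaining proofs are in the Appendix.

## 2 Using Sentinels to Detect Overlap

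A *polygon* is the closed region bounded by a simple closed polygonal line. A *displacement* is an orientation-preserving isometry of $\mathbb R^2$. Two polygons *overlap* if their interiors meet.

Finite sets $S_i\subset P_i$, $i=1,\dots,n$, are *sentinel sets* for the polygons $P_1,\dots,P_n$ if, for all $i\ne j$ and all displacements $D_i,D_j$ such that $D_i(P_i)$ and $D_j(P_j)$ overlap,

$$
D_i(S_i)\cap \operatorname{int}D_j(P_j)\neq\emptyset
\quad\text{or}\quad
D_j(S_j)\cap \operatorname{int}D_i(P_i)\neq\emptyset. \tag{1}
$$

Polygons may be repeated in the family. We call $S$ a sentinel set for $P$ if $S,S$ are sentinel sets for $P,P$. A sentinel may lie on the boundary of its own polygon, but (1) requires it to be strictly inside the other one.

## 3 Sentinels for Polygons and Rectangles

The main result is Theorem 1 of [1].

**Theorem 1** *Every finite family of polygons $P_1,\dots,P_n$, convex or not, whose internal angles are all at least $\pi/2$ has finite sentinel sets $S_1,\dots,S_n$.*

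By the *nine points* of a square we mean its four vertices, the midpoints of its four sides and its center. The theorem follows from two lemmas.

**Lemma 1** *If two congruent squares overlap, then one of the nine points of one square is interior to the other.*

**Lemma 2** *Let $P$ be a polygon whose internal angles are all at least $\pi/2$. For every sufficiently small $\varepsilon>0$, $P$ is a union of finitely many closed squares of side $\varepsilon$.*

**Proof of Theorem 1.** Apply Lemma 2 to all the $P_i$ with a common $\varepsilon$. Let $S_i$ consist of the nine points of every square used for $P_i$.

Suppose that $D_i(P_i)$ and $D_j(P_j)$ overlap. Their common interior is a nonempty open set, so it contains a point that is not on the boundary of any of the finitely many displaced squares. This point is interior to a square of $D_i(P_i)$ and to a square of $D_j(P_j)$. By Lemma 1, a sentinel on one of these two squares is interior to the other square, and hence to the other polygon. •

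We now turn to the rectangle $R_\lambda=[-\lambda,\lambda]\times[-1,1]$, where $\lambda\ge1$. Put

$$
N=\max\{4,\lfloor\lambda\rfloor+1\},\qquad \delta=2\lambda/N<2.
$$

The set $S_\lambda$ of [1] consists of

- the *end sentinels* $(\pm\lambda,y)$, for $y\in\{-1,0,1\}$;
- the *axis sentinels* $(-\lambda+k\delta,0)$, for $k=2,\dots,N-2$;
- the *side sentinels* $(-\lambda+\delta,-1)$ and $(\lambda-\delta,1)$.

Let $T_\lambda$ be its mirror image in either coordinate axis. Both sets are symmetric about the origin, and each has $N+5=\max\{9,\lfloor\lambda\rfloor+6\}$ elements. The next statement is Theorem 3 of [1].

**Theorem 2** *For every $\lambda\geq1$, each of $S_\lambda$ and $T_\lambda$ is a sentinel set for $R_\lambda$.*

For completeness we include the matching lower bound from [1].

**Lemma 3** *A sentinel set for $R_\lambda$ has no fewer than $\max\{9,\lfloor\lambda\rfloor+6\}$ elements.*

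## 4 Conclusions

For polygons without acute angles, the existence of finite sentinel sets reduces to a fact about two congruent squares. The hypothesis on the angles is used only once, to write each corner as a union of right angles. The proof of Theorem 1 applies unchanged when reflections are allowed, and when the polygons have polygonal holes, provided that all internal angles are still at least $\pi/2$.

The sets produced by the covering are not minimal in general. The auxiliary criterion [1, Theorem 2], which we neither use nor reprove, can give smaller sets for particular polygons. For identical rectangles, Theorem 2 and Lemma 3 give the exact minimum.

## 5 Appendix: Proofs of Section 3

The first two proofs complete the proof of Theorem 1. The last two concern only the rectangle results.

**Proof of Lemma 1.** After scaling and translating, the squares are $A$ and $d+B$, where $A$ and $B$ have side $2$ and are centered at the origin. Since $B=-B$, overlap implies that $d$ is interior to $A+B$.

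If the sides of the squares are parallel, take coordinates in which $A=B=[-1,1]^2$. Then $|d_1|,|d_2|<2$, so the point $(\operatorname{sgn}d_1,\operatorname{sgn}d_2)$, with $\operatorname{sgn}0=0$, is interior to $d+B$. It is one of the nine points of $A$.

Otherwise, write $d=rz$, with $0\le r<1$ and $z$ on the boundary of $A+B$. (The squares just touch when each is shrunk about its center by the factor $r$.) A side of $A+B$ is the sum of the faces of $A$ and $B$ with the same outer normal. It is therefore a side of one square translated by a vertex of the other. Exchanging the roles of the squares, if necessary, and rotating the coordinates, we may assume that $A=[-1,1]^2$ and

$$
z=(1,t)+w,\qquad |t|\le1,
$$

where $w$ is the unique vertex of $B$ with largest first coordinate. The neighboring vertices have first coordinates $\pm w_2$, and $w_1^2+w_2^2=2$. Hence

$$
|w_2|<1<w_1\le\sqrt2 .
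$$

If $r\le1/3$, then $\|d\|\le 2\sqrt2/3<1$, so the center of $d+B$ is interior to $A$. If $r>1/3$, consider the vertex

$$
d-w=\bigl(r-(1-r)w_1,\;\; rt-(1-r)w_2\bigr)
$$

of $d+B$. Its first coordinate is less than $1$ and greater than $(1-2\sqrt2)/3>-1$. Its second coordinate has absolute value at most $r+(1-r)|w_2|<1$. So this vertex is interior to $A$. •

**Proof of Lemma 2.** Each $p\in P$ is the center of an open disc $U_p$ in which $P$ coincides with a closed angular sector $W_p$ with apex $p$. The opening of $W_p$ is $2\pi$ at an interior point, the internal angle at a vertex, and $\pi$ at any other boundary point. Being of opening at least $\pi/2$, the sector $W_p$ is the union of at most four closed quadrants with apex $p$, which may overlap.

Let $U'_p$ be the concentric open disc with half the radius. By compactness, finitely many discs $U'_{p_1},\dots,U'_{p_m}$ cover $P$. Let $\rho$ be the least of their radii, and take any $\varepsilon\in(0,\rho/\sqrt2)$. For each $k$, tile each quadrant of $W_{p_k}$ by a grid of squares of side $\varepsilon$, and keep the tiles contained in $U_{p_k}$.

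Only finitely many tiles are kept, and all of them lie in $P$. Conversely, any $x\in P$ lies in some $U'_{p_k}$, hence in $W_{p_k}$, hence in one of its tiles. That tile has diameter less than $\rho$, so it lies in $U_{p_k}$ and has been kept. •

In the next two proofs, for $i,j\in\{-1,0,1\}$, we denote by $F_{ij}$ the relatively open face of $R_\lambda$ that contains $(i\lambda,j)$. These nine faces are the four vertices, the four open sides and the interior.

**Proof of Theorem 2.** By reflection it is enough to consider $S_\lambda$. Let $A$ and $B$ be overlapping displaced copies of $R_\lambda$, each carrying its sentinels. The *axis* of a copy is the image of the line $y=0$.

*Case 1: the axes are parallel.* We may take $A=R_\lambda$ and $B=d+R_\lambda$, with $|d_1|<2\lambda$ and $|d_2|<2$. The face $F_{ij}$ with $i=\operatorname{sgn}d_1$ and $j=\operatorname{sgn}d_2$ lies in the interior of $B$. This suffices, because $S_\lambda$ meets all nine faces.

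*Coordinates for the other cases.* When the axes are not parallel, the signed distances $u$ and $v$ to the axes of $A$ and $B$, respectively, are affine coordinates on the plane. Points will be written as pairs $(u,v)$. Define

$$
c=-\langle\nabla u,\nabla v\rangle\in(-1,1),\qquad s=\sqrt{1-c^2},\qquad U=u+cv,\qquad V=v+cu .
$$

The gradient of $V$ is orthogonal to $\nabla u$ and has length $s$. Thus $V/s$ measures length along the axis of $A$. Likewise, $U/s$ measures length along the axis of $B$.

Put $\ell=s\lambda$ and $h=s\delta$, so that $h<2$ and $\ell=Nh/2\ge2h$. Let $a$ be the value of $V$ at the center of $A$, and let $b$ be the value of $U$ at the center of $B$. Then

$$
\operatorname{int}A=\{|u|<1,\ |V-a|<\ell\},\qquad
\operatorname{int}B=\{|v|<1,\ |U-b|<\ell\}. \tag{2}
$$

Reversing the sign of $u$ reverses the signs of $b$ and $c$. Reversing the sign of $v$ reverses those of $a$ and $c$. Exchanging the rectangles exchanges $a$ and $b$.

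*Case 2: $\max\{|a|,|b|\}>\ell-1$.* We show that an end sentinel detects the overlap. By the symmetries just listed, we may assume that $c\ge0$ and $b\ge|a|$. Put $e=b-\ell$ and $g=a+\ell$, so that

$$
e>-1,\qquad a-\ell\le e,\qquad -e\le g .
$$

The midpoint $(e,0)$ of the end $U=e$ of $B$ has $V=ce$. If $e<0$, it is interior to $A$, because $a-\ell\le e<ce\le0<-e\le g$.

Suppose then that $e\ge0$. A common interior point satisfies $|u|,|v|<1$, $U>e$ and $V<g$. The identities $U=u+cv$, $U-cV=s^2u$ and $V-cU=s^2v$ therefore give

$$
e<1+c,\qquad e<cg+s^2,\qquad g>ce-s^2. \tag{3}
$$

By the first of these inequalities, the vertex $(e-c,1)$ of $B$ has $|u|<1$ and $V=ce+s^2>e\ge a-\ell$. It is thus interior to $A$ unless

$$
g\le ce+s^2. \tag{4}
$$

Assume (4), and consider the vertex $(1,g-c)$ of $A$, at which $U=cg+s^2$. From (3), (4) and $s^2\le\ell$ we get

$$
e<U\le c^2e+(1+c)s^2<e+2\ell ,
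$$

so $|U-b|<\ell$. Next, $g>ce-s^2\ge-cg-s^2$ gives $g-c>-1$. Finally,

$$
g-c\le c(e-1)+s^2\le c^2+s^2=1,
$$

where the second inequality is strict if $c>0$. Hence this vertex is interior to $B$, except when $c=0$ and $g=1$. In that event the midpoint $(e,0)$ is interior to $A$, because $0\le e<1$ and $a-\ell=1-2\lambda<0<g$.

*Case 3: $|a|,|b|\le\ell-1$.* Here we choose the signs of $u$ and $v$ so that $a,b\ge0$, and allow $c$ to have either sign. Put $\alpha=\ell-a\ge1$ and $\beta=\ell-b\ge1$.

The axis sentinels of $A$ are the points $(0,kh-\alpha)$, $k=2,\dots,N-2$. Any of them with $|v|<1$ is interior to $B$, since then $|U-b|<1+b\le\ell$. Their $v$-coordinates increase in steps of $h<2$, and the last one is $a+\ell-2h\ge0$. So one of them lies in $(-1,1)$ unless the first one, $2h-\alpha$, is at least $1$. The same reasoning applies to $B$. We may therefore assume that

$$
1\le\alpha\le2h-1,\qquad 1\le\beta\le2h-1. \tag{5}
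$$

In particular $\ell\ge2h\ge2$. The conditions $V<a+\ell$ and $U<b+\ell$ in (2) now hold whenever $|u|,|v|\le1$. Of the conditions on $V$ and $U$, only $V>-\alpha$ and $U>-\beta$ remain to be checked.

The orthonormal coordinate systems $((V-a)/s,u)$ of $A$ and $((U-b)/s,v)$ of $B$ have opposite orientations: their Jacobians with respect to $(u,v)$ are $-1/s$ and $1/s$. Since displacements preserve orientation, the sentinels appear as $S_\lambda$ in one system and as $T_\lambda$ in the other. Consequently, for some $\eta=\pm1$, there are side sentinels

$$
\text{of }A\text{ at }\ u=\eta,\ V=h-\alpha,\qquad\qquad
\text{of }B\text{ at }\ v=-\eta,\ U=h-\beta .
$$

Exchanging the rectangles reverses $\eta$ and preserves $c$ and (5). We may thus assume that $\eta=1$ if $c\le0$, and that $\eta=-1$ if $c>0$.

On the side $u=\eta$ of $A$, the vertex with $V=-\alpha$ and the side sentinel have, respectively,

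$$
v=|c|-\alpha<1\qquad\text{and}\qquad v=|c|-\alpha+h\ge1-h .
$$

These values differ by $h$, so one of the two sentinels has $v\in[1-h,1)\subset(-1,1)$. It is interior to $B$ provided that $\eta+cv>-\beta$, which always holds if $\eta=1$. If it fails, then $\eta=-1$, $c>0$ and

$$
\beta\le1-cv\le1+c(h-1).
$$

In this situation the side sentinel of $B$ is the point $(h-\beta-c,\,1)$, and

$$
-1<h(1-c)-1\le h-\beta-c\le h-1-c<1 .
$$

At this point $V=1+cu>0>-\alpha$, so it is interior to $A$. •

**Proof of Lemma 3.** Let $S$ be a sentinel set for $R_\lambda$. For small $t>0$, let $D$ be the half-turn about $(1-t)(i\lambda,j)$. The rectangles $R_\lambda$ and $D(R_\lambda)$ overlap and are exchanged by $D$, so (1) says that $S$ meets $\operatorname{int}D(R_\lambda)$. Since $S$ is finite, for small enough $t$ only points of $S\cap F_{ij}$ can lie there. Thus $S$ meets all nine faces, and at least six of its points lie on the ends $x=\pm\lambda$.

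Now let $D$ be a quarter-turn about $(m,0)$, where $m=-\lambda+2k-1$ and $k\in\{1,\dots,\lfloor\lambda\rfloor\}$. The rectangles $R_\lambda$ and $D(R_\lambda)$ overlap, and either alternative in (1) requires a point $(x,y)\in S$ with $|x-m|<1$. These $\lfloor\lambda\rfloor$ bands are disjoint and avoid the ends. Hence $S$ has at least $\lfloor\lambda\rfloor+6$ elements. •
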